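# Sharp Conditions for Vertex Classification by Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse representation classifier (SRC) labels a vertex by regressing its adjacency column on those of the labeled vertices. Its existing guarantees for stochastic blockmodels require a dense graph and an angle condition on the parameters. We replace the angle condition by a weaker convex hull condition, which every invertible block matrix satisfies. Over an explicit range of tunings, and apart from a boundary case, the new condition is also necessary. The result covers $\ell_1$ minimization and orthogonal matching pursuit, gives exponential error bounds, and applies whenever the average degree grows faster than $\sqrt{n\log n}$. This degree scale is sharp: below it, there are models satisfying the angle condition on which every tuning fails. We also compute the limiting decisions of the tuning-free classifier on sparser graphs. It can be consistent at degrees below $n^{1/3}$, and yet no better than chance between $n^{1/3}$ and $\sqrt{n\log n}$.

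**Index Terms:** sparse representation, vertex classification, stochastic blockmodel, orthogonal matching pursuit, classification consistency, phase transition.

## 1 Introduction

In many networks only some vertices carry labels, such as the types of neurons or the political leanings of blogs. The remaining labels must be inferred from the edges. Spectral methods do this after choosing an embedding dimension, a choice that is delicate when edges are missing or corrupted.

Chen, Shen, Vogelstein and Priebe [1] avoided this choice by applying the sparse representation classifier of [2] to the adjacency matrix. Their main theorem states that SRC with non-negative coefficients is consistent for a dense stochastic blockmodel, provided that each column is asymptotically most correlated with columns of its own class. That is the condition under which the nearest neighbor in angle already succeeds. It leaves open whether combining many columns gains anything, and what happens on sparse graphs.

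We address both questions for the same classifier. Combining columns weakens the angle condition to convex position, which is essentially the exact requirement. On sparse graphs, SRC has phase transitions at average degrees $n^{1/3}$ and $\sqrt{n\log n}$.

Section 2 sets up the model and reviews earlier work, and Section 3 gives motivating examples. Section 4 presents the algorithm and our results. Section 5 evaluates them on specific models, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2 Background and Framework

### 2.1 Vertex Classification in the Random Graph Setting

**Definition 1. Stochastic Blockmodel (SBM)** [3]. Fix $K\ge2$, a positive probability vector $\pi$ on $[K]$, and a symmetric $B\in[0,1]^{K\times K}$ in which every row has an entry in $(0,1)$. Let $\rho=\rho_n\in(0,1]$. Vertices $0,1,\dots,n$ receive independent labels $Y_i\sim\pi$. Given the labels, distinct vertices $i,j$ are joined independently with probability $\rho B_{Y_iY_j}$.

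We observe the graph and $Y_1,\dots,Y_n$, and estimate $Y=Y_0$ by $\hat Y$. The classifier is *consistent* if $L_n=P(\hat Y\ne Y)\to0$. Let $a_j\in\{0,1\}^n$ indicate the neighbors of $j$ among $1,\dots,n$, and let $A=[a_1,\dots,a_n]$. Put
$$\Delta=n\rho,\qquad \mu=n\rho^2,\qquad m_k=\sum_l\pi_lB_{kl},\qquad M_{qk}=\sum_l\pi_lB_{ql}B_{kl}.$$
Thus $\Delta$ is the scale of the degrees, and $\mu$ is the scale of the expected number of common neighbors.

Positive constants $c,C$ depend only on $(B,\pi)$ and may change between occurrences. An unmarked norm is the Euclidean or operator norm, $f\ll g$ means $f/g\to0$, and "whp" means with probability tending to one.

### 2.2 Related Work and Definitions

**Definition 2. Block Profiles.** The profile of block $k$ is $x_k=m_k^{-1/2}(\sqrt{\pi_l}B_{kl})_{l\in[K]}$. Let $X=[x_1,\dots,x_K]$ and $\mathcal H_q=\operatorname{conv}(\{0\}\cup\{x_k:k\ne q\})$. We consider three conditions, each imposed for every $q$:

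- **(Angle)** $\langle x_q,x_k\rangle<\|x_q\|^2$ for all $k\neq q$.
- **(Cone)** $x_q$ is not a non-negative combination of the other profiles.
- **(Hull)** $x_q\notin\mathcal H_q$.

We have $\langle x_q,x_k\rangle=M_{qk}/\sqrt{m_qm_k}$ and $0<\|x_k\|<1$. Both (Angle) and (Cone) imply (Hull). Every invertible $B$ satisfies (Cone).

The hypothesis of [1, Theorem 1] is (Angle), with $\rho=1$. The closest later results, by Shen et al. [4], [5], treat a screening version of SRC, again for dense graphs and under this inequality. For noiseless data on subspaces, geometric recovery conditions appear in [6], [7], and the link between non-negative $\ell_1$ recovery and faces of polytopes is developed in [8]. Sarkar et al. [9] showed that common neighbor counts reveal blocks in sufficiently dense graphs. Other methods have stronger guarantees than SRC, including universal consistency [10] and optimal recovery at logarithmic degree [11]. Our subject is SRC itself.

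Our proofs borrow the self-regularization of non-negative least squares [12], [13], the primal–dual witness argument [14], and the standard recursion for greedy approximation [15]. Our sharp form of that recursion was suggested by the theory of optimal design [16], [17].

## 3 Motivation

### 3.1 Limits of the Angle Condition

Take $\pi=(\frac12,\frac12)$ and the core–periphery matrix with $B_{11}=0.6$, $B_{12}=0.3$, $B_{22}=0.2$. Then $\|x_2\|^2=0.26$ and $\langle x_1,x_2\rangle\approx0.358$. So (Angle) fails, although $B$ is invertible.

Moreover, angles to single columns do not control angles to their combinations. With equal priors, $B_{11}=B_{22}=0.5$ and $B_{12}=0.4$, condition (Angle) holds and the within-class correlation tends to about $0.456$. The correlation with the sum of two columns from the other class tends to about $0.521$. Hence Lemma 2 in the arXiv version of [1] does not hold as stated, and we do not use it.

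### 3.2 Contamination Procedures

Give each vertex, including the test vertex, one of finitely many *types*, i.i.d. and independently of the labels. One type, of positive probability, is *clean*. A pair with a clean endpoint keeps its edge probability. For other pairs, $B_{kl}$ is replaced by an arbitrary fixed number in $[0,1]$ that depends symmetrically on the two (label, type) pairs.

We call this a *contaminated SBM*. For $\rho=1$ it includes the occlusion, linkage reversion and mixed blockmodels of [1], at every rate below one.

## 4 The Sparse Representation Classifier for Vertex Classification

### 4.1 The Algorithm

**Algorithm 1** (SRC with non-negative coefficients [1]).

1. Set $d_j=a_j/\|a_j\|$, $\phi=d_0$ and $D=[d_1,\dots,d_n]$. Zero columns are discarded, and the output is arbitrary if $a_0=0$.
2. Compute $\hat\beta\ge0$ in one of two ways.
   - *$\ell_1$ minimization.* Take any minimizer of $\|\phi-D\beta\|^2+2\lambda\|\beta\|_1$ over $\beta\ge0$.
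   - *Orthogonal matching pursuit (OMP).* Starting from $\beta=0$, repeat $s$ times: select a column maximizing $\langle d_j,\phi-D\beta\rangle$, then refit by non-negative least squares on all selected columns. Stop early if the maximum is not positive.
3. Let $\hat\beta^{(k)}$ keep only the coordinates in class $k$. Output a class minimizing $r_k=\|\phi-D\hat\beta^{(k)}\|$.

The $\ell_1$ problem is the Lagrangian form of the one in [1]. We take $0\le\lambda<\max_j\langle d_j,\phi\rangle$, since larger values give $\hat\beta=0$.

Define the *tuning level* by $\tau=\lambda$ for $\ell_1$ minimization and $\tau=1/s$ for OMP. At $\lambda=0$ or $s=n$, the method is non-negative least squares on all columns. We call this *tuning-free SRC*.

### 4.2 SRC Consistency for SBM

Our first lemma isolates the only probabilistic input to this subsection.

**Lemma 1.** For $0<\eta\le\rho$, the following event $\mathcal E_\eta$ has probability at least $1-Cn^2e^{-cn\eta^2}$. Each class $k$ has at least $n\pi_k/2$ training vertices, and for all distinct $i,j\in\{0,\dots,n\}$,
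$$\|a_j\|^2\ge\Delta m_{Y_j}/2,\qquad |\langle d_i,d_j\rangle-\rho\langle x_{Y_i},x_{Y_j}\rangle|\le\eta .$$

Let $\hat w_k=\sum_{j:Y_j=k}\hat\beta_j$, and define
$$\mathcal W_q=\{w\ge0:Xw=x_q\},\qquad \gamma_q=\min_{w\in\mathcal W_q}\|w\|_1 .$$
The second lemma says that both implementations approximately solve this linear program, even though OMP has no explicit $\ell_1$ penalty.

**Lemma 2.** Suppose that $n\ge C$, $n^{-1/2}\le\eta\le c\rho$, $\tau\le c\rho$, $Y=q$, and $\mathcal E_\eta$ holds. Then
$$\rho\|x_q-X\hat w\|^2+\|\hat\beta\|^2\le C(\tau+\eta).\tag{1}$$
If also $\tau\ge C\eta$, then
$$\|\hat w\|_1\le\gamma_q+C(\eta/\tau+\sqrt\tau).\tag{2}$$

These lemmas lead to our main theorem.

**Theorem 1.** There are $c,C>0$ such that, for every $0<\eta\le c\rho$, the following hold with probability at least $1-Cn^2e^{-cn\eta^2}$, simultaneously for both implementations and all the indicated tunings.

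- **(a)** Under (Hull), $\hat Y=Y$ whenever $C\eta\le\tau\le c\rho$.
- **(b)** If $x_Y\in t\mathcal H_Y$ for some $0<t<1$, then $\hat Y\ne Y$ whenever $C\eta\le\tau\le c\rho$.
- **(c)** Under (Cone), $\hat Y=Y$ whenever $0\le\tau\le c\rho$.
- **(d)** Under (Angle), $\hat Y=Y$ whenever $\tau\ge C\eta$.

**Corollary 1.** If $B$ satisfies (Cone), then (c) holds in every contaminated SBM built from $B$, with constants that also depend on the contamination.

Several remarks are in order. Firstly, suppose $\sqrt{\log n/n}\ll\tau\le c\rho$, which is possible whenever $\Delta\gg\sqrt{n\log n}$. Taking $\eta=\tau/C$ shows that, under (Hull),
$$L_n\le Cn^2e^{-c'n\tau^2}\to0$$
for some $c'>0$. By (b), consistency fails when (Hull) does, unless every offending profile lies exactly on the outer boundary of its hull. In a dense graph, this range includes every sufficiently large fixed $s$.

Secondly, for two blocks there is no undecided case: SRC is consistent in this range if and only if $\det B\neq0$. Indeed, unequal proportional rows fall under (b), and equal rows are indistinguishable.

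Thirdly, for every invertible $B$ and $\Delta\gg\sqrt{n\log n}$, tuning-free SRC is consistent at every contamination rate below one. No condition on the contaminated parameters is needed.

Lastly, (d) recovers the conclusion of [1] for the models of Definition 1. It extends that conclusion to $\Delta\gg\sqrt{n\log n}$ and $s\ll\sqrt{n/\log n}$. This includes $\ell_1$ solutions with at most $s$ nonzero entries, as noted at the end of the proof.

### 4.3 SRC on Sparser Graphs

In this subsection all entries of $B$ lie in $(0,1)$. We distinguish three regimes.

- **I.** $1\ll\Delta\ll n^{1/3}$.
- **II.** $n^{1/3}\ll\Delta\ll\sqrt{n\log n}$, and for no integer $p\ge2$ does $\Delta n^{-p/(2p+1)}$ have a limit point in $(0,\infty)$.
- **III.** $\Delta^2/(n\log n)\to\xi\in(0,\infty)$.

For $x>0$, let $\psi_\xi(x)$ be the root $y>x$ of
$$y\log(y/x)-y+x=\frac1{2\xi}.$$
Given $Y=q$, put $h_k=\psi_\xi(M_{qk})$ in regime III, and $h_k=1$ when $n^{1/3}\ll\Delta\ll\sqrt{n\log n}$.

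Let $\chi_j=\langle a_0,a_j\rangle$ count the neighbors that $j$ shares with the test vertex. Averaging out the edge noise takes about $1/\rho$ columns, and SRC prefers those with large $\chi_j$. The next lemma shows that $h$ describes the counts at that rank.

**Lemma 3.** Condition on $Y=q$. Suppose that regime III holds or that $n^{1/3}\ll\Delta\ll\sqrt{n\log n}$. Every subsequence has a further subsequence, with deterministic numbers $H=H_n\ge1$, along which the following hold for every $\epsilon\in(0,1)$.

- **(a)** The sets $T_k=\{j\ge1:Y_j=k,\ \chi_j\ge(1-\epsilon)Hh_k\}$ satisfy $\rho|T_k|\to\infty$ in probability.
- **(b)** In regimes II and III, $\rho\sum_{j\ge1}(\chi_j-(1+\epsilon)Hh_{Y_j})_+^2\to0$ in probability.
- **(c)** Outside regime III, $\max_{j\ge1}\chi_j\le5H$ whp.

We also need to know that non-negative coefficients cannot cancel the noise. Let $\mathbf P=(\rho B_{Y_iY_j})_{i,j\ge1}$ and $W=A-\mathbf P$.

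**Lemma 4.** If $\Delta\ge n^{1/3}$, then whp $\|W\|\le C\sqrt\Delta$ and, uniformly over $b\ge0$ with class sums $u_k=\sum_{j:Y_j=k}b_j$,
$$\|Ab\|^2=\mu\,u^TMu+\|Wb\|^2+o(\mu)\|b\|_1^2,\tag{3}$$
$$\Delta\|b\|^2\le C\|Wb\|^2+o(\mu)\|b\|_1^2.\tag{4}$$

**Theorem 2.** Let $B$ be invertible. Given $Y=q$, tuning-free SRC whp outputs a class $k$ maximizing the following score.

In regime I, with $t_{lk}=\pi_kB_{lk}/m_k$ and $t_l=\sum_kt_{lk}$,
$$\Gamma_{qk}=\sum_l\pi_lB_{ql}\,\frac{t_{lk}(1+2t_l-t_{lk})}{(1+t_l)^2}.\tag{5}$$
In regimes II and III, with $u^*$ the minimizer of $Q(u)=u^TMu-2h^Tu$ over $u\ge0$,
$$\Gamma_{qk}=2h_ku_k^*-M_{kk}(u_k^*)^2.\tag{6}$$

In regime II the score does not depend on the true class $q$. For two blocks, we can locate exactly where consistency returns.

**Corollary 2.** Consider tuning-free SRC with $B$ invertible.

- **(a)** For every $\pi$ and Lebesgue-almost every $B$, there is one class that is output whp throughout regime II.
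- **(b)** Let $K=2$ and $M_{11}<M_{22}$. The equation $\psi_\xi(M_{22})/\psi_\xi(M_{12})=\sqrt{M_{22}/M_{11}}$ has a unique solution $\xi^*$. In regime III, $L_n\to0$ if $\xi>\xi^*$, and $L_n\to\pi_2$ if $\xi<\xi^*$. In regime II, $L_n\to\pi_2$.

In general, tuning cannot repair the failure.

**Theorem 3.** Let $K=2$, $m_2>\max(1/4,\,2000\,m_1)$, and $n^{1/3}\ll\Delta\ll\sqrt{n\log n}$. Then whp $\hat Y=1$ simultaneously for both implementations and all tunings. In particular, $L_n\to\pi_2$ under every data-dependent tuning.

Section 5 exhibits such a model satisfying both (Angle) and (Cone). Hence the degree scale in Theorem 1 cannot be lowered, even under the hypothesis of [1].

## 5 Numerical Examples

The values below come from the formulas above, not from simulation.

**The model of [1].** Let $B_{11}=0.7$, $B_{12}=0.32$, $B_{22}=0.75$ and $\pi=(0.4,0.6)$. The rows of (5) are approximately $(0.136,0.146)$ and $(0.128,0.222)$. Also $M_{11}\approx0.257<M_{22}\approx0.378$. So tuning-free SRC whp answers 2 in regime I, answers 1 in regime II, and is correct in regime III once $\xi>\xi^*\approx0.13$.

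**Planted partitions.** Let $\pi_k=1/K$, with diagonal entries $a$ and off-diagonal entries $b\ne a$. Then $t_l=1$. With $f(t)=t(3-t)/4$, which increases on $[0,1]$, formula (5) gives
$$\Gamma_{qq}-\Gamma_{qk}=(a-b)\big(f(t_{qq})-f(t_{qk})\big)/K>0\qquad(k\ne q).$$
Tuning-free SRC is therefore consistent in regime I, however slowly the degree diverges.

**Loss and return of consistency.** Let $\pi=(\frac12,\frac12)$, $B_{11}=a$, $B_{12}=a^2$ and $B_{22}=\frac12$, with $a=10^{-4}$. This matrix is invertible. It satisfies (Angle), since $\|x_1\|^2\approx a$, $\|x_2\|^2\approx\frac12$ and $\langle x_1,x_2\rangle\approx a^{3/2}/\sqrt2$. The rows of (5) are approximately $(a/4,a^2/4)$ and $(3a/16,1/8)$, and Theorem 3 applies. Tuning-free SRC is consistent for $1\ll\Delta\ll n^{1/3}$ and for $\Delta\gg\sqrt{n\log n}$. For $n^{1/3}\ll\Delta\ll\sqrt{n\log n}$, every tuning has error tending to $\frac12$.

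## 6 Discussion

When degrees are large, SRC separates blocks whose profiles are extreme points, which is more than the nearest neighbor in angle can do. At intermediate degrees it responds to extreme common neighbor counts, which to first order carry no class information. At small degrees the relevant part of the graph is nearly a tree, and the regression becomes a local vote.

Some cases remain open. Theorem 1 does not decide profiles on the boundary of $\mathcal H_q$, and its converse concerns only the stated tunings. Theorem 2 does not resolve tied scores or the scales $\Delta\asymp n^{p/(2p+1)}$. We have also kept $K$ fixed and the coefficients non-negative.

## 7 Appendix

### 7.1 SRC Consistency Proofs

#### 7.1.1 Proof of Lemma 1

For suitable constants, the bound is vacuous unless $n$ is large and $n\eta^2\ge1$. Given $Y_i,Y_j$, the counts $\langle a_i,a_j\rangle$ and $\|a_j\|^2$ are binomial. They have between $n-2$ and $n$ trials, with success probabilities $\rho^2M_{Y_iY_j}$ and $\rho m_{Y_j}$.

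For a small constant $c_0$, Bernstein's inequality gives
$$|\langle a_i,a_j\rangle/\mu-M_{Y_iY_j}|\le c_0\eta/\rho,\qquad \big|\|a_j\|^2/\Delta-m_{Y_j}\big|\le c_0\eta/\rho,$$
except with probability $Ce^{-c\mu\eta^2/\rho^2}=Ce^{-cn\eta^2}$. These imply the stated inequalities. The bound on the class sizes fails with probability at most $Ce^{-cn}$. A union bound finishes the proof. ∎

#### 7.1.2 Proof of Lemma 2

For $\beta\ge0$ with class sums $w$, write
$$z=x_q-Xw,\quad \theta_k=\rho\langle x_k,z\rangle,\quad v_k=1-\rho\|x_k\|^2\in[c,1],\quad F(\beta)=\|\phi-D\beta\|^2-v_q.$$
Every $\ell_1$ solution and every OMP iterate has $\|\phi-D\beta\|\le1$. Since $\langle\mathbf 1,d_j\rangle=\|a_j\|$, this implies
$$c\rho\|\beta\|_1^2\le\langle\mathbf 1,D\beta\rangle^2/n\le\|D\beta\|^2\le2\langle\phi,D\beta\rangle\le C\rho\|\beta\|_1 .$$
Thus $\|\beta\|_1=O(1)$. For all $\beta\ge0$ with $\|\beta\|_1=O(1)$, the event $\mathcal E_\eta$ gives
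$$\langle d_j,\phi-D\beta\rangle=\theta_{Y_j}-v_{Y_j}\beta_j+O(\eta),\tag{7}$$
$$F(\beta)=\rho\|z\|^2+\sum_jv_{Y_j}\beta_j^2+O(\eta).\tag{8}$$
Fix $w^*\in\mathcal W_q$ with $\|w^*\|_1=\gamma_q$.

*$\ell_1$ minimization.* Spread $w_k^*$ evenly over class $k$. By (8), the resulting vector has $F=O(1/n+\eta)=O(\eta)$. Hence
$$F(\hat\beta)+2\lambda\|\hat w\|_1\le2\lambda\gamma_q+O(\eta).$$
Together with (8), this proves (1) for every $\lambda\ge0$, and also (2).

*OMP, preliminary bounds.* Put $\kappa=\min(\rho,1/s)$. For any $\beta\ge0$, either $\|z\|\ge\|x_q\|/2$ or $\|\beta\|_1\ge\|x_q\|/2$. So if $\beta$ has at most $s$ nonzero entries, then
$$\rho\|z\|^2+\|\beta\|^2\ge c\kappa.\tag{9}$$

Assume that $\eta/\kappa$ is below a sufficiently small constant. Then $s\le\sqrt n$, so every class always has an unselected column. After $t\le s$ steps, let $F_t$ be the value of $F$, and let $\lambda_t$ be the largest correlation of a column with the residual.

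The refit makes the residual orthogonal to $D\beta$. Using (8) and (9) for the inequality, we obtain
$$F_t=\langle\phi,\phi-D\beta\rangle-v_q=\theta_q+O(\eta),\qquad F_t\ge c\kappa.\tag{10}$$
By (7), $\lambda_t=\max_k\theta_k+O(\eta)$. Also $\theta_q=\sum_kw_k^*\theta_k\le\gamma_q\max_k\theta_k$. Therefore
$$\lambda_t\ge(1-O(\eta/\kappa))F_t/\gamma_q>0.\tag{11}$$
In particular, OMP does not stop early. It always selects a new column, because previously selected columns have non-positive correlation with the residual.

*OMP, one step.* Suppose the new column $j$ has class $k$, and let $I$ be the set of the $p$ previously selected columns of that class. Assume first that $p\ge1$.

By (7), $\theta_k=\lambda_t+O(\eta)$. Applying (7) to $i\in I$ then gives $v_k\beta_i\ge\lambda':=\lambda_t-C\eta>0$. These columns have positive coefficients, so they are orthogonal to the residual. Set
$$f=e_j-\frac1p\sum_{i\in I}e_i,\qquad \alpha=\frac{p\lambda'}{(p+1)v_k},$$
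where $e_i$ denotes a standard basis vector. Then $\beta+\alpha f\ge0$. Since the class sums of $f$ vanish, $\|Df\|^2=v_k(1+1/p)+O(\eta)$.

The refit does at least as well as $\beta+\alpha f$. With (11), this gives
$$F_t-F_{t+1}\ge2\alpha\lambda_t-\alpha^2\|Df\|^2\ge(1-O(\eta/\kappa))\,\frac{p}{(p+1)v_k}\,\frac{F_t^2}{\gamma_q^2}.\tag{12}$$
The resulting bound on $F_t-F_{t+1}$ is trivially true for $p=0$.

*OMP, summation.* Suppose $C_1\eta\le\tau\le c_1\rho$, with $C_1$ large and $c_1$ small, so that $\kappa=\tau=1/s$. Let $s_k$ count the selected columns of class $k$, and put $\Sigma=\sum_ks_k/v_k\in[s,Cs]$.

We have $1/F_{t+1}-1/F_t\ge(F_t-F_{t+1})/F_t^2$ and $\sum_{p<s_k}p/(p+1)=s_k-O(\log s)$. Summing (12) yields
$$F_s\le\big(1+O(\eta/\tau+\sqrt\tau)\big)\gamma_q^2/\Sigma .$$
By (8), this proves (1). By Cauchy–Schwarz,
$$\|\hat\beta\|_1^2\le\Sigma\sum_jv_{Y_j}\hat\beta_j^2\le\Sigma\,(F_s+O(\eta)),$$
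which proves (2).

Finally, suppose $\tau<C_1\eta$. The preceding argument applies to $s_0=\lfloor1/(C_1\eta)\rfloor$ once $\eta/\rho$ is small enough. Later steps do not increase $F$, so $F(\hat\beta)\le F_{s_0}=O(\eta)$, and (1) follows. ∎

#### 7.1.3 Proof of Theorem 1

We may assume that $n$ is large and $\eta\ge n^{-1/2}$. Work on $\mathcal E_\eta$ with $Y=q$. By (8) and (1), for $\tau\le c\rho$,
$$(r_k^2-v_q)/\rho=\|x_q-\hat w_kx_k\|^2+O((\tau+\eta)/\rho).\tag{13}$$

The profiles are non-negative and nonzero, so $\mathcal W_q$ is compact. Let $\mathcal W_q^*$ be its set of $\ell_1$ minimizers. By Lemma 2 and compactness, small $c$ and large $C$ put $\hat w$ within any prescribed distance of $\mathcal W^*_q$ in cases (a) and (b), and of $\mathcal W_q$ in case (c). They also make the error in (13) as small as desired.

Any $w\in\mathcal W_q$ other than $e_q$ has $w_q<1$, and so
$$x_q=\sum_{k\ne q}\frac{w_k}{1-w_q}\,x_k,\quad\text{with total weight }\frac{\|w\|_1-w_q}{1-w_q}.\tag{14}$$

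*Parts (a) and (c).* By (14), (Hull) gives $\mathcal W_q^*=\{e_q\}$, and (Cone) gives $\mathcal W_q=\{e_q\}$. At $e_q$, the main term of (13) is $0$ for $k=q$ and $\|x_q\|^2$ otherwise. Hence $\hat Y=q$.

*Part (b).* Here $\gamma_q<1$. Every $w\in\mathcal W_q^*$ has $w_q=0$, since otherwise (14) would have total weight below $\gamma_q$. Some $k\ne q$ has $w_k>0$, and $0\le w_kx_k\le x_q$ coordinatewise. Thus
$$\|x_q-w_kx_k\|<\|x_q\|=\|x_q-w_qx_q\|.$$
The gap between class $q$ and the best class is uniform over the compact set $\mathcal W_q^*$. Hence $\hat Y\neq q$.

*Part (d).* Let $\sigma=\max_{k\ne q}\langle x_k,x_q\rangle/\|x_q\|^2<1$. If $\beta$ is supported on class $q$, then $z$ is a multiple of $x_q$, so $\theta_k\le\sigma(\theta_q)_+$ for $k\ne q$.

For OMP, (10) gives $\theta_q\ge c\kappa$. By (7) and induction, every selected column has class $q$.

For $\ell_1$ minimization, first solve the problem using only class $q$. The solution has $\|\beta\|_1=O(1)$, so one of its class-$q$ coefficients is $O(1/n)$. The optimality condition at that coordinate and (7) give $\theta_q\le\lambda+O(\eta)$. Every column of another class then has residual correlation at most $\sigma\lambda+O(\eta)<\lambda$. So this solution is optimal for the full problem. All minimizers have the same residual, and hence all vanish outside class $q$.

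In both cases $r_q<1=r_k$ for $k\ne q$.

Finally, (1) and (9) show that an $\ell_1$ solution with at most $s$ nonzero entries has $\lambda\ge c\kappa-\eta$. So (d) covers such a solution whenever $\eta/\kappa$ is small enough. ∎

#### 7.1.4 Proof of Corollary 1

The contaminated graph is an SBM whose blocks are the pairs (label, type), so Lemmas 1 and 2 apply to it. Let $x$ be the profile of the test vertex, whose label is $q$, and consider any non-negative representation of $x$ by the new profiles.

Restrict this identity to the coordinates of clean blocks. After positive rescaling of the coefficients, it becomes a non-negative representation of $x_q$ by $x_1,\dots,x_K$. By (Cone), every block with label other than $q$ has weight zero.

By (1) and compactness, the fitted block sums are as close as desired to such a representation. Applying (8) to $\hat\beta^{(k)}$ shows that $(r_k^2-1+\rho\|x\|^2)/\rho$ is close to $0$ for $k=q$, and close to $\|x\|^2$ otherwise. ∎

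### 7.2 Proofs for Sparser Graphs

Let $\mathcal N$ be the neighborhood of the test vertex, and let $Y=q$. Whp class $l$ has $(1+o(1))n\pi_l$ training vertices, of which $(1+o(1))\Delta\pi_lB_{ql}$ lie in $\mathcal N$. We condition on labels and a set $\mathcal N$ with these properties. When $\Delta\ge n^{1/3}$, Chernoff's bound also gives $\|a_j\|^2=(1+o(1))\Delta m_{Y_j}$ uniformly in $j$, whp.

#### 7.2.1 Proof of Lemma 3

The counts $\chi_j$ with $j\notin\mathcal N$ are independent. In class $k$, each is a sum of independent indicators with probabilities at most $\rho$ and total mean $\nu=(1+o(1))\mu M_{qk}$. The counts with $j\in\mathcal N$ are stochastically smaller. For integers $t\ge\nu$ with $t\rho<\nu$, and $j\notin\mathcal N$,
$$\frac{(\nu-t\rho)^t}{t!}\,e^{-\nu/(1-\rho)}\le P(\chi_j\ge t)\le e^{-\nu}(e\nu/t)^t.\tag{15}$$
The lower bound follows by summing over ordered choices of exactly $t$ successes. The upper bound is Chernoff's, and holds for all $t\ge\nu$ and all $j\ge1$.

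Suppose first that $n^{1/3}\ll\Delta\ll\sqrt{n\log n}$. Pass to a subsequence on which each $\Delta\mu^p=\Delta^{2p+1}/n^p$ converges in $[0,\infty]$. For $p=1$ the limit is infinite.

*Case 1: some limit is finite.* Let $p+1$ be the first such index, and take $H=p$. Then $\mu\to0$. By (15), $|T_k|$ dominates a binomial variable of mean at least $cn\mu^p\gg1/\rho$, where constants may now depend on $p$. This proves (a).

The expectation of the quantity in (b) is $O(\Delta\mu^{p+1})$, which tends to zero in regime II. Also,
$$P(\max_j\chi_j\ge3p+3)=O(n\mu^{3p+3})=O(n/\Delta^3)\to0.$$
Since $3p+2\le5p$, this proves (c).

*Case 2: all limits are infinite.* Then $\log\mu=o(\log n)$ and $\rho=n^{-1/2+o(1)}$. Take
$$H=\frac{\log n}{2\log((\log n)/\mu)}.$$
We have $H\to\infty$ and $\mu\ll H\ll\log n$. By (15) and Stirling's formula, $P(\chi_j\ge yH)=n^{-y/2+o(1)}$ for each fixed $y>0$ and $j\notin\mathcal N$. Taking $y=1-\epsilon$ proves (a), and taking $y=5$ proves (c). Taking $y=1+\epsilon$ shows that whp the sum in (b) has at most $n^{1/2-\epsilon/4}$ nonzero terms, each $O(\log^2n)$. This proves (b).

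In regime III, take $H=\mu$. For fixed $y>M_{qk}$, (15) gives
$$P(\chi_j\ge yH)=n^{-\xi[y\log(y/M_{qk})-y+M_{qk}]+o(1)}.$$
The bracket is strictly increasing in $y$, and equals $1/(2\xi)$ at $y=h_k$. Again $\rho=n^{-1/2+o(1)}$, and $\max_j\chi_j=O(\log n)$ whp. Parts (a) and (b) follow as in Case 2 for small $\epsilon$, and for all $\epsilon$ by monotonicity. ∎

#### 7.2.2 Proof of Lemma 4

We use [18, Theorem 5.2]: for independent edges with probabilities at most $\Delta/n$ and $\Delta\ge\log n$, one has $\|A-EA\|\le C\sqrt\Delta$ with probability at least $1-1/n$. The matrix $W$ differs from $A-EA$ by a diagonal matrix of norm at most $\rho$, so $\|W\|\le C\sqrt\Delta$.

The entries of $\mathbf P^T\mathbf P$ are $\mu(M_{Y_iY_j}+o(1))$. By Bernstein's inequality, all entries of $\mathbf P^TW$ are $O(\rho\sqrt{\Delta\log n})=o(\mu)$ whp. This proves (3).

For (4), normalize $\|b\|_1=1$ and put $\delta=1/\log n$. Write $b=b'+y+b''$. Here $b'$ keeps the entries larger than $2\rho$, and $y$ rounds the other entries down to multiples of $\delta\rho$. The remainder satisfies $\|b''\|^2\le\delta\rho$.

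*Large entries.* Every nonzero entry of $Ab'$ exceeds $2\rho$, while every entry of $\mathbf Pb$ is at most $\rho$. So $|(Wb)_i|\ge(Ab')_i/2$ for all $i$. By non-negativity,
$$4\|Wb\|^2\ge\|Ab'\|^2\ge\sum_j\|a_j\|^2(b_j')^2\ge c\Delta\|b'\|^2.\tag{16}$$

*Rounded entries.* There are at most $(n+1)^{1/(\delta\rho)}=\exp(O(n\log^2n/\Delta))$ possible vectors $y$. Each has support of size at most $1/(\delta\rho)\le n/2$. Fix one with $\|y\|^2\ge\delta\rho$. For $i$ outside its support, the variables $\zeta_i=(Wy)_i^2$ are independent, and
$$E\zeta_i\ge c\rho\|y\|^2,\qquad E\zeta_i^2\le\rho\|y\|_4^4+3\rho^2\|y\|^4\le20\rho^4 .$$

Independent non-negative variables satisfy $P(\sum\zeta_i\le\sum E\zeta_i-t)\le\exp(-t^2/(2\sum E\zeta_i^2))$ [19]. Taking $t$ to be half the mean gives $\|Wy\|^2\ge c\Delta\|y\|^2$, except with probability $e^{-cn\delta^2}$. Since $\Delta\gg\log^4n$, a union bound shows that whp every possible $y$ satisfies
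$$\sqrt\Delta\,\|y\|\le C\|Wy\|+\sqrt{\delta\mu}.$$

Finally, by (16),
$$\|Wy\|\le\|Wb\|+C\sqrt\Delta(\|b'\|+\|b''\|)\le C\|Wb\|+C\sqrt{\delta\mu}.$$
Adding the bounds for $b'$, $y$ and $b''$ proves (4). ∎

#### 7.2.3 Proof of Theorem 2

**Regimes II and III.** It suffices to work along a subsequence given by Lemma 3. Let $\epsilon\to0$ slowly enough that parts (a) and (b) of that lemma still hold. All limits below are in probability.

Rescale the coefficients by $\hat b_j=\mu\|a_0\|\hat\beta_j/(H\|a_j\|)$. Then $\hat b$ minimizes
$$J(b)=\|Ab\|^2/\mu-2\langle\chi,b\rangle/H$$
over $b\ge0$, and SRC selects a class minimizing $J(\hat b^{(k)})$.

For $b\ge0$ with class sums $u$, put $\omega=\|Wb\|/\sqrt\mu$ and $\delta_k=h_ku_k-\langle\chi,b^{(k)}\rangle/H$. By (3),
$$J(b)=Q(u)+\omega^2+2\sum_k\delta_k+o(1)\|u\|_1^2.\tag{17}$$
Lemma 3(b), Cauchy–Schwarz and (4) give, uniformly in $b\ge0$,
$$\delta_k\ge-\epsilon h_ku_k-o(1)\|b\|/\sqrt\rho\ge-o(1)(\|u\|_1+\omega).\tag{18}$$

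Now spread $u_k^*$ evenly over $T_k$. This vector has $\delta_k\le\epsilon h_ku^*_k$, and $\omega^2\le C\|b\|^2/\rho\to0$ by Lemma 3(a). Hence
$$J(\hat b)\le Q(u^*)+o(1).$$

Since $B$ is invertible, $M$ is positive definite. So (17) and (18) show that $u$ and $\omega$ are bounded at $\hat b$. At $\hat b$, the quantities $Q(u)-Q(u^*)$, $\omega^2$ and $2\delta_k$ are therefore each at least $-o(1)$, while their sum is at most $o(1)$. All of them tend to zero, and in particular $u\to u^*$.

By (4), $\|\hat b\|^2/\rho\to0$. Thus $\|W\hat b^{(k)}\|^2\le C\Delta\|\hat b\|^2=o(\mu)$ for each class. Applying (3) to $\hat b^{(k)}$ shows that $-J(\hat b^{(k)})$ tends to (6).

**Regime I.** Put $\hat b_j=\|a_0\|\hat\beta_j/\|a_j\|$, so that $\hat b$ minimizes $\|a_0-Ab\|^2$ over $b\ge0$. It vanishes outside $S=\{j\ge1:\chi_j\ge1\}$, because deleting a positive coefficient outside $S$ strictly improves the fit.

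Let $\varepsilon=\Delta^3/n\to0$. The following hold whp.

1. $S\cap\mathcal N=\emptyset$, since $\mathcal N$ spans $O(\varepsilon)$ edges in expectation.
2. Each $i\in\mathcal N$ has $(1+o(1))\Delta\pi_kB_{Y_ik}$ neighbors in class $k$, by Chernoff's bound and a union bound. Hence $|S|=O(\Delta^2)$.
3. $\sum_{j\in S}(\chi_j-1)=o(\Delta)$, since its expectation is at most $\sum_jE\binom{\chi_j}2=O(n\mu^2)=O(\varepsilon\Delta)$.
4. Each $j\in S$ has $(1+o(1))\Delta m_{Y_j}$ neighbors outside $\mathcal N$. It also starts only $o(\Delta)$ paths $j,i,j'$ with $i\notin\mathcal N$ and $j'\in S\setminus\{j\}$.

To verify item 4, expose the edges meeting $\mathcal N$, which determine $S$, and then the edges meeting $j$. Given that $j$ has degree $O(\Delta)$, the number of paths is at most twice a sum of independent indicators with total mean $O(\Delta|S|\rho)=O(\varepsilon\Delta)$. For any fixed tolerance, each assertion in item 4 fails with probability $e^{-\Omega(\Delta)}$. A union bound over $S$ applies.

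Let $R$ be the submatrix of $A$ with rows outside $\mathcal N$ and columns in $S$. Item 4 and Gershgorin's theorem give
$$\|R^TR-\Delta\operatorname{diag}(m_{Y_j})\|=o(\Delta).$$

Assign each $j\in S$ one neighbor in $\mathcal N$ as its parent, and let $Z\in\{0,1\}^{\mathcal N\times S}$ record these assignments. By items 2 and 3, $\|A_{\mathcal N,S}-Z\|^2=o(\Delta)$ and $\|Z\|^2=O(\Delta)$. Each parent $i$ has $(1+o(1))\Delta\pi_kB_{Y_ik}$ children of class $k$. Consequently, uniformly over $b\in\mathbb R^S$ of bounded norm,
$$\frac{\|a_0-Ab\|^2}\Delta=\tilde J(b)+o(1),\qquad \tilde J(b)=\frac{\|\mathbf 1-Zb\|^2}\Delta+\sum_{j\in S}m_{Y_j}b_j^2 .$$

The function $\tilde J$ separates over parents. Differentiating shows that its minimizer, for a child $j$ of $i$, is
$$\tilde b_j=\frac1{\Delta m_{Y_j}(1+\hat t_i)},\qquad \hat t_i=\sum_{j'\text{ child of }i}\frac1{\Delta m_{Y_{j'}}}=t_{Y_i}+o(1).$$
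This vector is non-negative and has bounded norm. So does $\hat b$, because $\|R\hat b\|^2\le|\mathcal N|$.

Uniformly in $n$, $\tilde J$ is strongly convex and is Lipschitz on bounded sets. It follows that $\|\hat b-\tilde b\|\to0$, and that $\|a_0-A\hat b^{(k)}\|^2/\Delta=\tilde J(\tilde b^{(k)})+o(1)$.

A parent of class $l$ contributes
$$\frac1\Delta\left(\frac{2t_{lk}}{1+t_l}-\frac{t_{lk}^2+t_{lk}}{(1+t_l)^2}+o(1)\right)$$
to $\tilde J(0)-\tilde J(\tilde b^{(k)})$. Summing over $\mathcal N$ gives (5). ∎

#### 7.2.4 Proof of Corollary 2

Complementary slackness gives $h_ku^*_k=u^*_k(Mu^*)_k$. So (6) equals
$$M_{kk}(u_k^*)^2+2u_k^*\sum_{l\ne k}M_{kl}u_l^*.\tag{19}$$

*Part (a).* The support $U$ of $u^*$ is nonempty, and the score is positive exactly on $U$. For each possible $U$, we have $u_U^*=M_{UU}^{-1}\mathbf 1$. The difference between the scores of distinct $k,l\in U$ is therefore a rational function of $B$. It is not identically zero, since at diagonal $B$ it equals $1/(\pi_kB_{kk}^2)-1/(\pi_lB_{ll}^2)$. So the maximizer is unique outside a null set.

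*Part (b).* In the variables $y_k=\sqrt{M_{kk}}\,u_k$, the quadratic part of $Q$ is symmetric, and the linear coefficients are proportional to $h_k/\sqrt{M_{kk}}$. If these two numbers differ, the larger one has the strictly larger $y_k^*$. Indeed, swapping coordinates gives the weak inequality, and stationarity rules out $y_1^*=y_2^*>0$. By (19), that class wins. In regime II it is class 1.

Write $\psi_\xi(x)=xe^t$. Implicit differentiation gives
$$\frac{\partial\log\psi_\xi(x)}{\partial\log x}=\frac{1-e^{-t}}t\in(0,1).$$
As $\xi$ increases from $0$ to $\infty$, $t$ decreases from $\infty$ to $0$. So this derivative increases strictly from $0$ to $1$.

Put $\Lambda=\sqrt{M_{22}/M_{11}}>1$, and recall that $M_{12}^2<M_{11}M_{22}$. For $q=1$,
$$\psi_\xi(M_{12})/\psi_\xi(M_{11})\le\max(1,M_{12}/M_{11})<\Lambda,$$
so class 1 wins. For $q=2$, the ratio $\psi_\xi(M_{22})/\psi_\xi(M_{12})$ increases continuously and strictly from $1$ to $M_{22}/M_{12}>\Lambda$. Class 2 wins when the ratio exceeds $\Lambda$, and class 1 wins when it is smaller. ∎

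#### 7.2.5 Proof of Theorem 3

Work along a subsequence from Lemma 3, with $\epsilon=0.01$, and put $\kappa=6H/(\|a_0\|\sqrt{\Delta m_2})$. By Lemma 3(c) and $0.99\sqrt{2000}/6>7$, whp
$$\langle d_j,\phi\rangle\le\kappa\quad(Y_j=2),\qquad \langle d_j,\phi\rangle\ge7\kappa\quad(j\in T_1).$$
Let $y$ be the average of the $d_j$ over $T_1$. By Lemmas 3(a) and 4, whp
$$\|y\|^2=\rho(\|x_1\|^2+o(1))+O(1/|T_1|)\le\rho.$$
Also, whp every vertex of class 2 has degree at least $\Delta/4$. The rest of the argument is deterministic and applies to every tuning.

Set $g=1-\|\phi-D\hat\beta\|^2$ and $g_k=1-r_k^2$. Non-negativity gives $g\le g_1+g_2$, so $g>2g_2$ implies $\hat Y=1$. We have
$$g_2\le2\kappa\hat w_2-\|D\hat\beta^{(2)}\|^2,\qquad \|D\hat\beta^{(2)}\|^2\ge\langle\mathbf 1,D\hat\beta^{(2)}\rangle^2/n\ge\rho\hat w_2^2/4.$$
Thus $g_2\le4\kappa^2/\rho$, and we are done if $g\ge9\kappa^2/\rho$.

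Suppose instead that $g<9\kappa^2/\rho$. For both implementations, the optimality conditions give $\langle D\hat\beta,\phi-D\hat\beta\rangle\ge0$, and hence $\|D\hat\beta\|^2\le g$. Therefore
$$\max_j\langle d_j,\phi-D\hat\beta\rangle\ge\langle y,\phi-D\hat\beta\rangle\ge7\kappa-\sqrt{\rho g}\ge4\kappa.\tag{20}$$

For $\ell_1$ minimization, (20) forces $\lambda\ge4\kappa$. Columns of class 2 have residual correlation at most $\kappa$, so their coefficients vanish. Thus $g_2=0<g_1$.

For OMP, (20) also holds at every earlier iterate, because $g$ is non-decreasing. Each of the $s$ steps increases $g$ by at least $16\kappa^2$. On the other hand, $\|D\hat\beta^{(2)}\|^2\ge\|\hat\beta^{(2)}\|^2\ge\hat w_2^2/s$, which gives $g_2\le s\kappa^2$. Hence $g\ge16s\kappa^2>2g_2$. ∎
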